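# Strict feasibility of pseudomonotone variational inequalities via a hyperplane section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a pseudomonotone, upper hemicontinuous mapping with nonempty compact convex values, defined on a closed convex subset of $\mathbb{R}^n$ whose barrier cone has interior points. We give a short proof that the associated variational inequality is strictly feasible exactly when its solution set is nonempty and bounded. This contains a theorem of He and Ng. The strictly feasible point is found by solving the problem on one compact hyperplane section, so the mapping is never perturbed.

2020 *Mathematics subject classification*: primary 90C33, 49J40.

*Keywords and phrases*: generalized variational inequality, complementarity problem, pseudomonotone mapping, strict feasibility, barrier cone.

## 1. Introduction and preliminaries

Let $K\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F$ assign to each $x\in K$ a nonempty compact convex set $F(x)\subset\mathbb{R}^n$. We always assume that $F$ is *upper hemicontinuous*, that is, upper semicontinuous along line segments in $K$. Given a convex set $C\subset K$, a point $x\in C$ *solves* $\mathrm{GVIP}(F,C)$ if some $x^*\in F(x)$ satisfies

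$$\langle x^*,y-x\rangle\ge 0\quad\text{for all } y\in C.$$

Write $S$ for the solution set of $\mathrm{GVIP}(F,K)$, and let

$$B:=-\operatorname{barr}(K)=\Big\{v\in\mathbb{R}^n \;\Big|\; \inf_{y\in K}\langle v,y\rangle>-\infty\Big\}.$$

This is a convex cone containing $K^+:=\{v\mid\langle v,y\rangle\ge0\text{ for all }y\in K\}$. We call $\mathrm{GVIP}(F,K)$ *strictly feasible* if $F(K)\cap\operatorname{int}B\ne\emptyset$. When $K$ is a cone, $B=K^+$ and $\mathrm{GVIP}(F,K)$ is the generalized complementarity problem $\mathrm{GCP}(F,K)$.

The mapping $F$ is *pseudomonotone* if, whenever $x^*\in F(x)$ and $y^*\in F(y)$,

$$\langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad\langle y^*,y-x\rangle\ge0 .$$

It is *stably pseudomonotone* with respect to a set $U$ if $F$ and all the mappings $F(\cdot)-u$, $u\in U$, are pseudomonotone. Under the standing assumptions above, Section 2 establishes the following result.

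**Theorem 2.2.** *Let $F$ be pseudomonotone and let $\operatorname{int}B\neq\emptyset$. Then $\mathrm{GVIP}(F,K)$ is strictly feasible if and only if $S$ is nonempty and bounded.*

He and Ng [8, Theorem 2.3], extending results for monotone mappings in [1, 10], proved this equivalence when $F$ is stably pseudomonotone with respect to a sequence $\{u_m\}\subset\operatorname{int}(K^+)$ decreasing to zero. To find a strictly feasible point, they show that Crouzeix's gap function [2] stays level-bounded when $F$ is replaced by $F-u_m$. They then solve the perturbed problem by exhausting $K$ with balls. Versions in reflexive Banach spaces, again under stability assumptions, appear in [6, 7].

It is known that stability can be avoided in some settings. Facchinei and Pang [4, Section 2.4] treat continuous single-valued mappings on cones, and Qiao and He [11] treat set-valued mappings by degree theory. (My descriptions of [4, 6, 7, 11] are from memory.) The contribution claimed here is therefore the proof, rather than the removal of stability.

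The idea is to cut $K$ by a hyperplane lying beyond $S$ and to solve the problem on the section. Every solution on the section turns out to be strictly feasible. No gap function, perturbation, sequence of approximate problems, recession analysis or degree is needed. Solving a variational inequality on a base of a cone is an old device in complementarity theory, but I do not know of its earlier use for this implication. The opposite implication is proved by the usual truncation argument; compare [3, 8, 9].

Two classical facts are taken for granted. They serve only to prove the standard existence result on compact sets, Proposition 2.1.

* **KKM lemma** [5]. Let $C$ be nonempty, compact and convex, and let $M(y)\subset C$ be closed for each $y\in C$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_i M(y_i)$ for all $y_1,\dots,y_k\in C$, then $\bigcap_{y\in C}M(y)\ne\emptyset$.
* **Minimax theorem** (see [12]). If $P$ and $Q$ are nonempty, compact and convex, then $\max_{p\in P}\min_{q\in Q}\langle p,q\rangle=\min_{q\in Q}\max_{p\in P}\langle p,q\rangle$.

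We also record two well-known properties of $B$.

**Lemma 1.1.** *Let $e\in\operatorname{int}B$.*

(a) *For every $r\in\mathbb{R}$, the set $\{y\in K\mid\langle e,y\rangle\le r\}$ is compact.*

(b) *If $\lambda>0$ and $v\in B$, then $\lambda e+v\in\operatorname{int}B$.*

*Proof.* (a) Given $w\in\mathbb{R}^n$, choose $\varepsilon>0$ with $e+\varepsilon w\in B$. On the set in question,

$$\varepsilon\langle w,y\rangle\ge\inf_{z\in K}\langle e+\varepsilon w,z\rangle-r>-\infty .$$

Thus every linear functional is bounded below on this closed set, which is therefore compact.

(b) Since $B$ is a convex cone, it contains the open set $\lambda\operatorname{int}B+v$. $\square$

## 2. Main results

The next proposition is classical (see, for example, [3, 13]). Its usual proof, by the KKM lemma and Minty's argument, is included for completeness.

**Proposition 2.1.** *If $F$ is pseudomonotone and $C\subset K$ is nonempty, compact and convex, then $\mathrm{GVIP}(F,C)$ has a solution.*

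*Proof.* For $y\in C$, consider the closed set

$$M(y):=\{x\in C\mid\langle y^*,y-x\rangle\ge0\text{ for all }y^*\in F(y)\}.$$

Let $x=\sum t_iy_i$ be a convex combination of points of $C$, and let $x^*\in F(x)$. Since $\sum t_i\langle x^*,y_i-x\rangle=0$, we have $\langle x^*,y_i-x\rangle\ge0$ for some $i$, and then $x\in M(y_i)$ by pseudomonotonicity. The KKM lemma now provides a point $x\in\bigcap_{y\in C}M(y)$.

Suppose that, for some $y\in C$, the set $F(x)$ lies in the open set $\{v\mid\langle v,y-x\rangle<0\}$. By upper hemicontinuity, so does $F(z)$ for $z=x+t(y-x)$ with $t>0$ small. This contradicts $x\in M(z)$. Hence

$$\min_{y\in C}\max_{x^*\in F(x)}\langle x^*,y-x\rangle\ge0,$$

and the minimax theorem, applied to $F(x)$ and $C-x$, shows that $x$ solves $\mathrm{GVIP}(F,C)$. $\square$

**Theorem 2.2.** *Let $F$ be pseudomonotone and let $\operatorname{int}B\neq\emptyset$. Then $\mathrm{GVIP}(F,K)$ is strictly feasible if and only if $S$ is nonempty and bounded.*

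*Proof.* Suppose that $S$ is nonempty and bounded. We may assume that $K$ is unbounded, since otherwise $B=\mathbb{R}^n$. Fix $x_0\in S$ and $e\in\operatorname{int}B$, and choose $r$ so large that $h(y):=\langle e,y\rangle-r$ is negative on $S$. By Lemma 1.1(a), the set $K\cap\{h\le0\}$ is compact. So $h$ takes both signs on $K$, and the section $H:=K\cap\{h=0\}$ is nonempty, compact and convex. Proposition 2.1 gives $x\in H$ and $x^*\in F(x)$ such that the affine function

$$\ell(y):=\langle x^*,y-x\rangle$$

is nonnegative on $H$.

If $p,q\in K$ and $h(p)<0<h(q)$, then the segment $[p,q]$ meets $H$ at the point $\big(h(q)p-h(p)q\big)/\big(h(q)-h(p)\big)$. Evaluating $\ell$ there gives

$$\ell(q)\ge\frac{\ell(p)}{h(p)}\,h(q). \tag{1}$$

We use this inequality twice.

First, since $x_0\in S$, pseudomonotonicity gives $\ell(x_0)\le0$. Taking $p=x_0$ in (1), we see that $\ell\ge0$ on all of $K\cap\{h\ge0\}$.

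Second, $x\notin S$ because $h(x)=0$. Hence $\ell(p)<0$ for some $p\in K$, and the previous step forces $h(p)<0$. Thus $\lambda:=\ell(p)/h(p)$ is positive. By (1), the function $\ell-\lambda h$ is nonnegative on $K\cap\{h>0\}$. It is also bounded below on the compact set $K\cap\{h\le0\}$. Therefore $x^*-\lambda e\in B$, and $x^*\in\operatorname{int}B$ by Lemma 1.1(b).

For the converse, let $x_0\in K$ and $e\in F(x_0)\cap\operatorname{int}B$. The convex set

$$C:=\{y\in K\mid\langle e,y\rangle\le\langle e,x_0\rangle+1\}$$

contains $x_0$ and is compact by Lemma 1.1(a). If $x$ solves either $\mathrm{GVIP}(F,K)$ or $\mathrm{GVIP}(F,C)$, then $\langle x^*,x_0-x\rangle\ge0$ for some $x^*\in F(x)$, so pseudomonotonicity yields

$$\langle e,x\rangle\le\langle e,x_0\rangle. \tag{2}$$

In particular, $S\subset C$ is bounded. By Proposition 2.1, there are $x\in C$ and $x^*\in F(x)$ with $\langle x^*,\,\cdot-x\rangle\ge0$ on $C$. For any $y\in K$, (2) shows that $x+t(y-x)\in C$ for small $t>0$, whence $\langle x^*,y-x\rangle\ge0$. Thus $x\in S$. $\square$

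Since $K^+\subset B$, with equality for cones, the theorem of He and Ng follows at once, with no condition on the mappings $F-u_m$.

**Corollary 2.3.** *Let $\operatorname{int}(K^+)\ne\emptyset$ and let $F$ be pseudomonotone; in particular, $F$ may be stably pseudomonotone with respect to any set. Then $F(K)\cap\operatorname{int}(-\operatorname{barr}(K))\ne\emptyset$ if and only if the solution set of $\mathrm{GVIP}(F,K)$ is nonempty and bounded. If $K$ is also a cone, then $F(K)\cap\operatorname{int}(K^+)\ne\emptyset$ if and only if the solution set of $\mathrm{GCP}(F,K)$ is nonempty and bounded.*

Two examples on $K=[0,\infty)$ clarify the role of the hypotheses. The first is covered by Corollary 2.3 but not by [8, Theorem 2.3].

**Example 1.** Let $F(x)=x\exp(-x)$. This mapping is pseudomonotone, since it vanishes at $0$ and is positive elsewhere. The problem is strictly feasible and $S=\{0\}$. For $0<u<F(1)$, however, $F-u$ is positive at $1$ and negative for large $x$, so it is not pseudomonotone.

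The second shows that $F$ itself must be pseudomonotone. This requirement is part of the definition of stable pseudomonotonicity in [8]. It must also be understood in the cone version stated in the introduction of that paper, which mentions only the mappings $F-u_m$.

**Example 2.** Let $F(x)=-x$. For every $u>0$, the mapping $F-u$ is negative on $K$ and hence pseudomonotone. Here $S=\{0\}$, yet the problem is not strictly feasible.

The two counterexamples at the end of [8] are consistent with Theorem 2.2. In each of them $F(0)=0$, while $\langle F(x),x\rangle<0$ at the nonzero points of the ray $\theta=\pi/4$, so $F$ is not pseudomonotone.
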